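# Point-wise Risk Bounds for Sample Compressed Classifiers that Reuse the Sample through Random Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend Shah's point-wise risk bound for randomized sample compressed classifiers to a third source of information, a string of *digests*. Each digest is computed from a batch of training examples by an adaptively chosen rule, and the batch is then forgotten. Suppose that the $m$ examples are i.i.d., that $d$ of them form the compression set, and that the $t$-th digest takes at most $q_t$ values and reads $w_t$ examples. We prove that, with probability $1-\delta$, a classifier drawn from any posterior satisfies

$$(m-d)\,\mathrm{kl}(\text{empirical risk}\,\|\,\text{risk})\le 4\ln\frac{2\psi}{\delta}+8\sum_t\ln\Big(1+\frac{(q_t-1)w_t}{m}\Big).$$

The empirical risk is measured outside the compression set, and $\psi$ is the density of the posterior with respect to a prior that draws every batch afresh and uniformly. The factor 4 can be brought arbitrarily close to 1 at the expense of the factor 8. With one-bit digests, uniformly drawn batches may therefore total $o(m^2)$ examples, whereas a compression set must stay below $m$. For every number of rounds, batch size and alphabet size, the new term is optimal up to an absolute constant as long as it is at most $m$. We also give binomial tail and Gibbs versions.

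## 1 Introduction

A sample compression bound [Littlestone and Warmuth, 1986] applies to a classifier that can be rebuilt from a few training examples and a message. Laviolette and Marchand [2007] gave a PAC-Bayes bound on the average risk of a distribution over such classifiers. Shah [2008, Theorems 4 and 5] used Occam's Hammer [Blanchard and Fleuret, 2007] to bound the risk of the single classifier drawn. For a compression set of size $d$, a posterior-to-prior ratio $\psi$ and a fixed $k>0$, his bound on the kl-divergence between empirical and true risk is

$$\frac1{m-d}\Big[\ln\frac{k+1}{\delta}+\Big(1+\frac1k\Big)\ln_+\psi\Big].\tag{1}$$

Later work has sharpened the numerator. Disintegrated PAC-Bayes bounds have coefficient one on $\ln\psi$ [Catoni, 2007, Rivasplata et al., 2020]. For stable schemes, the logarithmic cost of naming the compression set disappears, both in the deterministic case [Bousquet et al., 2020, Campi and Garatti, 2023, Garatti and Campi, 2026] and in the randomized one [da Cunha et al., 2025]. The bound of Campi and Garatti is tight [Paccagnan and Tirlea, 2026].

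These compression bounds are trivial once the compression set covers the sample. Consider an algorithm that takes many small decisions, each based on a random batch. Recording the batches exhausts the sample after a few passes. Recording the decisions as a message exhausts the bound after about $m$ bits.

The closest work on such algorithms comes from adaptive data analysis. Blanc [2023] introduced the model of adaptive queries to uniform subsamples. He showed that a $q$-valued query on $w$ examples costs about $wq/m$ nats. His general theorem builds on Feldman and Steinke [2018] and controls the bias *in expectation*, through mutual information. Markov's inequality then multiplies the whole cost by $1/\delta$. To our knowledge, exponential tails in this model were known only for batches of one example. A bound like (1), valid for an arbitrary posterior, calls for an exponential moment.

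We prove such a moment bound for all batch sizes. In the resulting risk bound, $\ln\psi$, $\ln(1/\delta)$ and the cost of the batches are added together. The binomial tail version contains the upper bound on the risk given by (1) as the case with no batches. In that case we claim nothing new. When message bits are computed from uniform batches of size $w$, their price falls from a constant to $O(w/m)$ each, and the batches stay in the empirical risk.

The proof uses priors built from part of the sample, an idea found in Ambroladze et al. [2006] and, for iterative algorithms, in Negrea et al. [2019] and Dziugaite et al. [2021]. Our main step is to bound the probability of *every* run of the algorithm by the geometric mean of such priors over all parts of a given size.

Section 2 sets up the model, and Section 3 treats a single digest. Section 4 derives the point-wise bounds, and Section 5 the Gibbs bound. Section 6 proves the matching lower bound, and Section 7 concludes.

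## 2 Sample Compressed (SC) Classifiers with Digests

The sample $S=(\mathbf z_1,\dots,\mathbf z_m)$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. For $\mathbf i\subseteq[m]=\{1,\dots,m\}$, we write $\mathbf{z_i}$ for the examples indexed by $\mathbf i$, and $\bar{\mathbf i}$ for the complement of $\mathbf i$. We put

$$\mathrm{kl}(a\|r)=a\ln\frac ar+(1-a)\ln\frac{1-a}{1-r}.$$

Messages and digests lie in fixed countable sets, and all functions are assumed measurable.

**Definition 1** *A scheme with $T\ge0$ rounds is the following procedure, fixed before $S$ is seen.*

1. *Draw a compression set $\mathbf i\subsetneq[m]$ from a distribution $P_{\mathcal I}$. Draw a message $\sigma$ from a distribution $P_{\mathcal M(\mathbf{z_i})}$.*
2. *In round $t=1,\dots,T$, the history $(\mathbf{z_i},\sigma,\tau_1,\dots,\tau_{t-1})$ determines a size $w_t\in\{0,\dots,m\}$ and a rule $K_t$ that maps $w_t$ examples to a distribution on digests. Draw a fresh uniform $w_t$-subset $\mathbf b_t$ of $[m]$, and then a digest $\tau_t\sim K_t(\cdot\mid\mathbf z_{\mathbf b_t})$.*

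*The description $h=(\mathbf i,\sigma,\tau_1,\dots,\tau_T)$ specifies the classifier $\mathcal R(\mathbf{z_i},\sigma,\tau_1,\dots,\tau_T)$, where $\mathcal R$ is a fixed reconstruction function.*

Later rules and the reconstruction function see the digests only. They see neither the batches nor their indices. Rounds with $w_t=0$ provide internal randomness and allow adaptive stopping. Shah's setting is the case $T=0$.

The *prior* is the law of $h$ under this procedure:

$$P_S(h)=P_{\mathcal I}(\mathbf i)\,P_{\mathcal M(\mathbf{z_i})}(\sigma)\prod_{t=1}^T\mu_t(\tau_t),\qquad \mu_t(\tau)=\binom m{w_t}^{-1}\sum_{|\mathbf b|=w_t}K_t(\tau\mid\mathbf{z_b}).$$

The learner need not follow the procedure. It may draw $h$ from any *posterior* $Q_S\ll P_S$ that depends on the whole sample. We set $\psi=Q_S(h)/P_S(h)$. The proofs use only that

$$\mathbf E_{Q_S}[F(h)/\psi]\le\mathbf E_{P_S}F(h)\qquad\text{for all }F\ge0.\tag{2}$$

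One may therefore also take for $\psi$ the probability ratio of the whole record $(h,\mathbf b_1,\dots,\mathbf b_T)$, which avoids computing $\mu_t$.

Let $R(h)$ be the probability that the classifier errs on a fresh example. Let $\kappa(h)$ be its number of errors on $\mathbf z_{\bar{\mathbf i}}$, and put $R_{\bar{\mathbf i}}(h)=\kappa(h)/(m-|\mathbf i|)$.

**Definition 2** *Let $a_t(\tau)$ be the supremum of $K_t(\tau\mid\cdot)$ over all possible inputs. The capacity of the rule is $q_t=\sum_\tau a_t(\tau)$, which we assume finite. For $\theta\in[0,1)$, define*

$$B(h)=\sum_{t=1}^T\ln\Big(1+\frac{(q_t-1)w_t}{m}\Big),\qquad C_\theta(h)=\sum_{t=1}^T\ln\Big(1+(q_t-1)\min\Big\{1,\frac{w_t}{\theta m}\Big\}\Big),$$

*where the minimum is read as 1 when $\theta=0$.*

The capacity is at least 1 and at most the number of possible digests. It equals 1 when $w_t=0$. For deterministic rules, $C_0=\sum_t\ln q_t$ is the ordinary message length of the digests. For $\theta>0$, concavity of the logarithm gives

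$$C_\theta(h)\le B(h)/\theta.\tag{3}$$

## 3 Predicting a Digest from Part of the Sample

In this section, $1\le w\le n\le m$ and $\nu=n/w$. We begin with an entropy contraction. It is a special case of a result of Cryan et al. [2021], and we include a direct argument.

Let $\rho$ be a distribution on the $n$-subsets of $[m]$. Draw a set from $\rho$ and list it in uniformly random order as $X_1,\dots,X_n$. Let $D_j$ be the KL-divergence of the law of $\{X_1,\dots,X_j\}$ from the uniform law on $j$-subsets. Ordering the sets at random does not change this divergence. Hence, with $H$ denoting entropy,

$$D_j-D_{j-1}=\ln(m-j+1)-H(X_j\mid X_{<j}).$$

Exchangeability gives $H(X_j\mid X_{<j})=H(X_{j+1}\mid X_{<j})$. So for $1\le j<n$ and $N=m-j+1$,

$$D_{j+1}-2D_j+D_{j-1}=I(X_j;X_{j+1}\mid X_{<j})+\ln(1-1/N),$$

where $I$ is mutual information.

Given $X_{<j}$, the variables $X_j$ and $X_{j+1}$ are distinct and have a common marginal $\pi$ on $N$ points. Under $\pi\otimes\pi$, they would be distinct with probability $1-\sum_x\pi(x)^2\le1-1/N$. By data processing, their mutual information is at least $-\ln(1-1/N)$. Thus $D_j$ is convex in $j$. Since $D_0=0$,

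$$D_n\ge\nu D_w.\tag{4}$$

Now let $f$ be a $[0,1]$-valued function on the $w$-subsets of $[m]$, with mean $\mu$. Let $J$ be a uniform $n$-subset, and let $f_J$ be the mean of $f$ over the $w$-subsets of $J$. For $x\in(0,1]$, apply the Gibbs variational formula, then (4), then the variational formula again:

$$
\begin{aligned}
\ln\mathbf E_J\,x^{\nu f_J}
&=\sup_\rho\big[\nu\ln x\cdot\mathbf E f(\{X_1,\dots,X_w\})-D_n\big]\\
&\le\nu\sup_\rho\big[\ln x\cdot\mathbf E f(\{X_1,\dots,X_w\})-D_w\big]\\
&\le\nu\ln\mathbf E_{\mathbf b}\,x^{f(\mathbf b)}\\
&\le\nu\ln(1-\mu+\mu x).
\end{aligned}
$$

Here $\mathbf b$ is a uniform $w$-subset, and the last step uses $x^f\le1-f+fx$. For $\mu>0$, exponentiating and integrating over $x$ gives

$$\mathbf E_J\frac1{\nu f_J+1}=\int_0^1\mathbf E_J\,x^{\nu f_J}\,dx\le\int_0^1(1-\mu+\mu x)^\nu\,dx\le\frac1{(\nu+1)\mu}.$$

We have shown that the classical inverse moment bound for Laplace's add-one estimator holds for overlapping batches drawn without replacement.

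**Lemma 3** *For $1\le w\le n\le m$, $\nu=n/w$, and every $[0,1]$-valued function $f$ on the $w$-subsets of $[m]$ with mean $\mu$,*

$$\mathbf E_J\frac{\mu}{\nu f_J+1}\le\frac1{\nu+1}.$$

## 4 Bounds for Randomized SC Classifiers with Digests

Fix $\theta\in[0,1)$, put $n=\lfloor\theta m\rfloor$, and let $J$ be a uniform $n$-subset of $[m]$. The set $J$ is used only in the analysis.

We imitate each round using only the examples in $J$. If $1\le w_t\le n$, set $\nu_t=n/w_t$ and let $K_{t,J}(\tau)$ be the mean of $K_t(\tau\mid\mathbf{z_b})$ over the $w_t$-subsets $\mathbf b$ of $J$. Otherwise set $\nu_t=0$ and $K_{t,J}=0$. Define

$$\tilde\mu_{t,J}(\tau)=\frac{\nu_tK_{t,J}(\tau)+a_t(\tau)}{\nu_t+q_t},\qquad 
\tilde P_J(h)=P_{\mathcal I}(\mathbf i)\,P_{\mathcal M(\mathbf{z_i})}(\sigma)\prod_{t=1}^T\tilde\mu_{t,J}(\tau_t).$$

Smoothing the law of an answer before taking logarithms is also a step in Blanc's analysis.

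For every history, $\tilde\mu_{t,J}$ sums to one, so $\sum_h\tilde P_J(h)=1$. Moreover, $\tilde P_J(h)$ depends on $S$ only through $\mathbf z_{J\cup\mathbf i}$.

Fix $S$ and a description $h$ with $P_S(h)>0$. This fixes every rule $K_t$, independently of $J$. If $\nu_t>0$, Lemma 3 applied to $f(\mathbf b)=K_t(\tau_t\mid\mathbf{z_b})/a_t(\tau_t)$ gives

$$\mathbf E_J\frac{\mu_t(\tau_t)}{\tilde\mu_{t,J}(\tau_t)}\le\frac{\nu_t+q_t}{\nu_t+1}=1+\frac{q_t-1}{\nu_t+1}.$$

The same inequality holds if $\nu_t=0$, because $\mu_t\le a_t$. The logarithm of the right-hand side is at most the $t$-th term of $C_\theta(h)$, as we check in each case:

- If $1\le w_t\le n$, then $1/(\nu_t+1)=w_t/(n+w_t)\le\min\{1,w_t/(\theta m)\}$.
- If $w_t>n$, then $w_t>\theta m$, so the minimum equals 1.
- If $w_t=0$, then $q_t=1$.

Applying Jensen's inequality in each round and summing over $t$, we obtain

$$\ln P_S(h)\le C_\theta(h)+\mathbf E_J\ln\tilde P_J(h).\tag{5}$$

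This holds for every sample and every description, however unlikely. That is why an exponential moment follows.

Call nonnegative functions $W_J(h)$ of the sample a *test* if $\mathbf E[W_J(h)\mid\mathbf z_{J\cup\mathbf i}]\le1$ for every fixed $h$ and $J$. For any test, (5) and Jensen's inequality give

$$
\begin{aligned}
\mathbf E_S\sum_hP_S(h)\,e^{\mathbf E_J\ln W_J(h)-C_\theta(h)}
&\le\mathbf E_S\sum_he^{\mathbf E_J\ln(\tilde P_J(h)W_J(h))}\\
&\le\mathbf E_J\sum_h\mathbf E_S\big[\tilde P_J(h)W_J(h)\big]\\
&\le\mathbf E_J\sum_h\mathbf E_S\,\tilde P_J(h)=1.
\end{aligned}
$$

The last inequality conditions each summand on $\mathbf z_{J\cup\mathbf i}$. Combining this with (2) and Markov's inequality proves the following.

**Lemma 4** *For every scheme, every $\theta\in[0,1)$ and every test,*

$$\mathbf E_S\,\mathbf E_{h\sim P_S}\exp\big(\mathbf E_J\ln W_J(h)-C_\theta(h)\big)\le1.$$

*Consequently, for every posterior and $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$ and $h\sim Q_S$,*

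$$\mathbf E_J\ln W_J(h)\le\ln\frac\psi\delta+C_\theta(h).$$

It remains to choose the test. Let $V=[m]\setminus(J\cup\mathbf i)$, and let $\kappa_V$ be the number of errors of $h$ on $\mathbf z_V$. For fixed $h$ and $J$, the examples $\mathbf z_{J\cup\mathbf i}$ determine the classifier. Given these examples, $\kappa_V$ is binomial with parameters $|V|$ and $R(h)$.

### 4.1 A PAC-Bayes Bound

We use two known moment bounds. If $X$ is binomial with parameters $v\ge1$ and $r$, then

$$\mathbf E\,e^{\lambda v\,\mathrm{kl}(X/v\|r)}\le\frac1{1-\lambda}\quad(0\le\lambda<1),\qquad \mathbf E\,e^{v\,\mathrm{kl}(X/v\|r)}\le2\sqrt v.\tag{6}$$

The first is the two-outcome case of the main theorem of Agrawal [2020]. The second is due to Maurer [2004]; see Germain et al. [2015, Lemma 19] for $v<8$.

Put $\Phi_J=|V|\,\mathrm{kl}(\kappa_V/|V|\,\|\,R(h))$, with $\Phi_J=0$ if $V$ is empty. As the perspective of a convex function, it is jointly convex in $(\kappa_V,|V|)$. Every index outside $\mathbf i$ belongs to $V$ with probability $1-n/m$. Therefore

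$$\mathbf E_J|V|=\Big(1-\frac nm\Big)(m-|\mathbf i|),\qquad\mathbf E_J\,\kappa_V=\Big(1-\frac nm\Big)\kappa(h).$$

Since $n/m\le\theta$, Jensen's inequality yields

$$\mathbf E_J\Phi_J\ge(1-\theta)(m-|\mathbf i|)\,\mathrm{kl}(R_{\bar{\mathbf i}}(h)\|R(h)).\tag{7}$$

Take $\lambda=k/(k+1)$. By (6), $W_J=e^{\lambda\Phi_J}/(k+1)$ is a test. Lemma 4 and (7) now give our main result.

**Theorem 5** *Fix a scheme as in Definition 1, a posterior, a distribution $\mathcal D$, and constants $\delta\in(0,1]$, $k>0$ and $\theta\in[0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$ and $h\sim Q_S$,*

$$\mathrm{kl}(R_{\bar{\mathbf i}}(h)\|R(h))\le\frac{1+1/k}{(1-\theta)(m-|\mathbf i|)}\Big[\ln\frac{k+1}\delta+\ln\psi+C_\theta(h)\Big].$$

*In particular, for $k=1$ and $\theta=1/2$, inequality (3) gives*

$$\mathrm{kl}(R_{\bar{\mathbf i}}(h)\|R(h))\le\frac{4\ln(2\psi/\delta)+8B(h)}{m-|\mathbf i|}.\tag{8}$$

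The bound charges for the batch sizes and capacities actually used, so no budget has to be declared in advance. When budgets are known, $\theta$ can be optimized. For $L,B_0>0$, the expression

$$\frac{L+B_0/\theta}{1-\theta}=\frac{L+B_0}{1-\theta}+\frac{B_0}\theta$$

has minimum $(\sqrt{L+B_0}+\sqrt{B_0})^2$ over $\theta\in(0,1)$.

**Corollary 6** *Suppose also that $\psi\le\Psi$ and $B(h)\le B_0$ almost surely, for constants $\Psi\ge1$ and $B_0>0$. Let $L=\ln((k+1)\Psi/\delta)$. With probability at least $1-\delta$,*

$$\mathrm{kl}(R_{\bar{\mathbf i}}(h)\|R(h))\le\Big(1+\frac1k\Big)\frac{\big(\sqrt{L+B_0}+\sqrt{B_0}\big)^2}{m-|\mathbf i|}.$$

Thus digests with $B_0=o(L)$ leave the leading constant of (1) unchanged.

As an example, train a model of any size by coordinate descent. Each step uses only the sign of one partial derivative, computed on a fresh uniform batch of size $w$. After $T$ steps, return the iterate with the fewest training errors. The message is the index of this iterate, with a uniform prior. Then $\mathbf i=\emptyset$, $\psi=T$, and $B\le Tw/m$, which is the number of passes over the data.

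For $m=10^6$, $w=100$, $T=10^7$ and $\delta=0.01$, inequality (8) and Pinsker's inequality bound the gap between true and empirical risk by $0.064$. Both direct uses of (1) fail here. The batches cover the sample about a thousand times, and the signs form a message of $10m$ bits.

The argument also covers the statistics of several examples that Blanc considers. Suppose that $\mathbf i=\emptyset$ always, and that $h$ specifies a $[0,1]$-valued function $g_h$ of $v$ examples, where $v\le m/2$ is fixed. Write $g_h(\mathcal D)$ for its mean. Write $g_h(S)$ and $g_h(V)$ for its averages over tuples of distinct indices in $[m]$ and in $V$.

Take $\theta=1/2$ and $r=\lfloor m/(2v)\rfloor$, so that $|V|\ge rv$. As in Hoeffding [1963], $g_h(V)$ is an average of means of $r$ i.i.d. variables, one mean for each choice of $r$ disjoint tuples. By Jensen's inequality, the expectation of a convex function can only increase when $g_h(V)$ is replaced by one such mean. It can only increase again when each variable is randomly rounded to $\{0,1\}$ without bias. By (6), it follows that

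$$W_J=\tfrac12\exp\big(\tfrac r2\,\mathrm{kl}(g_h(V)\|g_h(\mathcal D))\big)$$

is a test. Since $\mathbf E_J\,g_h(V)=g_h(S)$, convexity of kl, Lemma 4 and (3) prove the following.

**Corollary 7** *In this setting, for every posterior, with probability at least $1-\delta$,*

$$\Big\lfloor\frac m{2v}\Big\rfloor\,\mathrm{kl}(g_h(S)\|g_h(\mathcal D))\le2\ln\frac{2\psi}\delta+4B(h).$$

For $\psi=1$, this is an exponential tail bound for adaptive subsampling queries with arbitrary batch sizes.

### 4.2 A Binomial Tail Inversion Bound

Let $\mathrm{Bin}(\kappa,N,r)$ be the probability that a binomial variable with parameters $N$ and $r$ is at most $\kappa$. Its inversion is

$$\overline{\mathrm{Bin}}(\kappa,N,\delta)=\sup\{r\in[0,1]:\mathrm{Bin}(\kappa,N,r)\ge\delta\}.$$

We use the function that underlies Occam's Hammer. With $c=\delta/(k+1)$ and $\lambda=k/(k+1)$, let $\gamma(p)=\delta^{-1}(c/p)^\lambda$ for $p<c$, and $\gamma(p)=0$ otherwise. This function is nonincreasing and has integral one over $[0,1]$.

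Given $\mathbf z_{J\cup\mathbf i}$, the variable $p_V=\mathrm{Bin}(\kappa_V,|V|,R(h))$ is stochastically at least uniform on $[0,1]$. Hence $W_J=\gamma(p_V)$ is a test.

Let $N=\max\{0,m-|\mathbf i|-n\}$ and $p=\mathrm{Bin}(\kappa(h),N,R(h))$. For every $J$ we have $\kappa_V\le\kappa(h)$ and $|V|\ge N$. So $p_V\le p$ and $W_J\ge\gamma(p)$. By Lemma 4, with probability at least $1-\delta$,

$$\delta\,\gamma(p)\le\psi\,e^{C_\theta(h)}.$$

On this event, either $p\ge c$ or $p\ge c\,(\psi e^{C_\theta(h)})^{-1/\lambda}$. Inverting the binomial tail gives the next theorem.

**Theorem 8** *Under the assumptions of Theorem 5, let $N=\max\{0,m-|\mathbf i|-\lfloor\theta m\rfloor\}$. With probability at least $1-\delta$,*

$$R(h)\le\overline{\mathrm{Bin}}\bigg(\kappa(h),\,N,\,\frac{\delta}{(k+1)\max\{1,\psi e^{C_\theta(h)}\}^{1+1/k}}\bigg).$$

Take $T=0$, $\theta=0$, and Shah's rescaled posterior for $Q_S$. This gives his Theorem 5, with the ratio truncated below at one as in his Theorem 4. The Chernoff bound then gives exactly the upper bound on the risk expressed by (1).

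## 5 A PAC-Bayes Bound for the Gibbs Classifier

For a distribution $Q$ on descriptions, let $R(G_Q)=\mathbf E_QR(h)$ and $R_S(G_Q)=\mathbf E_QR_{\bar{\mathbf i}}(h)$. Following Laviolette and Marchand [2007], let $\overline Q(h)\propto Q(h)/(m-|\mathbf i|)$ and $d_{\overline Q}=\mathbf E_{\overline Q}|\mathbf i|$. Then

$$(m-|\mathbf i|)\,\overline Q(h)=(m-d_{\overline Q})\,Q(h).\tag{9}$$

By (6), $W_J=e^{\Phi_J}/(2\sqrt m)$ is a test. Combine the first part of Lemma 4 with (7) and Markov's inequality. With probability at least $1-\delta$ over $S$,

$$\mathbf E_{P_S}\exp\Big((1-\theta)(m-|\mathbf i|)\,\mathrm{kl}(R_{\bar{\mathbf i}}(h)\|R(h))-C_\theta(h)\Big)\le\frac{2\sqrt m}\delta.$$

This event does not involve $Q$. On it, apply the inequality $\mathbf E_{\overline Q}F\le\mathrm{KL}(\overline Q\|P_S)+\ln\mathbf E_{P_S}e^F$ to the exponent. Equation (9) and the joint convexity of kl then give the following.

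**Theorem 9** *Fix a scheme, a distribution $\mathcal D$, $\theta\in[0,1)$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, simultaneously for all $Q\ll P_S$,*

$$\mathrm{kl}(R_S(G_Q)\|R(G_Q))\le\frac{\mathrm{KL}(\overline Q\|P_S)+\mathbf E_{\overline Q}\,C_\theta(h)+\ln(2\sqrt m/\delta)}{(1-\theta)(m-d_{\overline Q})}.$$

## 6 A Matching Lower Bound

The cost $\ln(1+(q-1)w/m)$ is linear in $(q-1)w$ up to $m$, and logarithmic beyond. We show that both regimes are necessary. The construction aggregates weak correlations with the sample, in the spirit of the boosting attack of Blum and Hardt [2015].

Fix integers $T\ge1$, $q\ge2$ and $1\le w\le m$. Put

$$s=\frac{(q-1)w}m,\qquad p=\frac1{2(q-1)w},\qquad B=T\ln(1+s).$$

Every label is $+1$. An input $(x_1,\dots,x_T,\xi)$ has independent coordinates. The coordinate $\xi$ is uniform on $[0,1]$. Each $x_t$ takes each of the values $1,\dots,q-1$ with probability $p$, and is 0 otherwise.

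There is no compression set and no message. Round $t$ reads coordinate $t$ of its $w$ examples in uniformly random order. It outputs the first nonzero value, or 0 if there is none. This rule has capacity $q$. The *score* of an input is the number of rounds with $x_t=\tau_t\ne0$. The classifier predicts $+1$ exactly when $\xi\le f(\text{score})$, for a nondecreasing $[0,1]$-valued function $f$ chosen below.

**The law of the score.** A digest is nonzero with probability

$$\pi=1-\Big(1-\frac1{2w}\Big)^w\ge1-e^{-1/2}>\frac13.$$

A fresh input scores in a given round with probability $\alpha_0=\pi p$.

For the training inputs, condition on the batch, its order, and the position and value of its first nonzero entry. That entry scores. At least $m-w$ entries have not been read, and each of them scores with probability $p$. By symmetry, each training input scores with probability at least

$$\frac\pi m\big(1+(m-w)p\big)\ge\alpha_0+\frac\pi{2m}=\alpha_0(1+s)=:\alpha_1,$$

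where we used $wp\le1/2$.

Different rounds use independent coordinates and batches, so both scores are binomial. Let $F(\alpha)$ be the mean of $f$ under the binomial law with parameters $T$ and $\alpha$. It is nondecreasing in $\alpha$. Writing $R_S(h)$ for the training error, we have

$$1-\mathbf ER(h)=F(\alpha_0),\qquad1-\mathbf ER_S(h)\ge F(\alpha_1).$$

Define

$$\Delta=F(\alpha_1)-F(\alpha_0),\qquad \Lambda=\mathrm{kl}(F(\alpha_1)\|F(\alpha_0)),\qquad A=T\alpha_0s\ln(1+s).$$

Then $\mathrm{kl}(\mathbf ER_S(h)\|\mathbf ER(h))\ge\Lambda$. Since $\alpha_0s=\pi/(2m)$, we also have $A\ge B/(6m)$. We now choose $f$ so that $\Lambda\ge\min\{1,A\}/200$.

**Case $T\alpha_1\le1$.** Let $f$ be the indicator of a positive score. Then $F(\alpha_0)\le T\alpha_0$ and

$$\Delta\ge T(\alpha_1-\alpha_0)(1-\alpha_1)^{T-1}\ge T\alpha_0s/e.$$

For $a\ge b>0$, we have $\mathrm{kl}(a\|b)\ge a\ln(a/b)-a+b\ge\frac12(a-b)\ln(a/b)$. Therefore

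$$\Lambda\ge\frac{T\alpha_0s}{2e}\ln\Big(1+\frac se\Big)\ge\frac A{2e^2}.$$

**Case $T\alpha_1>1$.** Put $u=\sqrt{T\alpha_1}>1$. Let $f$ rise linearly from 0 at $T\alpha_0-3u$ to 1 at $T\alpha_0+4u$, and be constant on either side. We have

$$F'(\alpha)=T\,\mathbf E[f(X+1)-f(X)],$$

where $X$ is binomial with parameters $T-1$ and $\alpha$.

Suppose that $\alpha_0\le\alpha\le\min\{\alpha_1,\alpha_0+u/T\}$. Then the mean of $X$ is within $u$ of $T\alpha_0$, and its variance is at most $u^2$. By Chebyshev's inequality, $|X-T\alpha_0|\le3u$ with probability at least $3/4$. On that event, the increment of $f$ equals $1/(7u)$. Hence $F'(\alpha)\ge T/(10u)$ on this interval, and

$$\Delta\ge\tfrac1{10}\min\{1,\,T\alpha_0s/u\}.$$

Pinsker's inequality gives

$$\Lambda\ge\frac1{50}\min\Big\{1,\frac{T\alpha_0s^2}{1+s}\Big\}.$$

If $s\le1$, the second entry of the minimum is at least $A/2$. If $s>1$, it equals $T\alpha_1\big(s/(1+s)\big)^2$, which exceeds $1/4$.

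In all cases $\Lambda\ge\min\{1,A\}/200$, which establishes the following.

**Theorem 10** *For all integers $T\ge1$, $q\ge2$ and $1\le w\le m$, there are a distribution and a scheme with no compression set, no message, and $T$ rounds of batch size $w$ and alphabet size $q$, with the following property. For $h\sim P_S$, we have $\mathbf ER_S(h)<\mathbf ER(h)$ and*

$$m\,\mathrm{kl}\big(\mathbf ER_S(h)\,\|\,\mathbf ER(h)\big)\ge\frac1{1200}\min\Big\{m,\;T\ln\Big(1+\frac{(q-1)w}m\Big)\Big\}.$$

Suppose that, for this scheme, $m\,\mathrm{kl}(R_S(h)\|R(h))\le M+c\ln(1/\delta)$ holds with probability $1-\delta$ for every $\delta$, where $M,c\ge0$. Integrating the tail and using the joint convexity of kl gives $M+c\ge\min\{m,B\}/1200$. Hence the term $B$ in (8) is optimal up to an absolute constant throughout the range $B\le m$, even when $\psi=1$.

## 7 Conclusion

A point-wise compression bound can account for examples that an algorithm consults without retaining them. A $q$-valued digest of a fresh uniform batch of size $w$ costs of order $\ln(1+(q-1)w/m)$. This cost adds to the confidence and density terms, for any posterior and any adaptive choice of rules, and its order cannot be improved while the total is at most $m$.

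We have not determined the best constant in front of this cost. Batches taken from a reshuffled pass over the data are covered only through the ratio $\psi$, which can then be large. Finding their true cost remains open.
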